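# Running-time bounds for smooth nonconvex optimization using high-order models: a barrier at $\epsilon^{-4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to compute an $\epsilon$-approximate first-order critical point is considered. Regularization methods using derivatives of order $p$ need $O(\epsilon^{-(p+1)/p})$ evaluations, but this count omits the work of computing steps. It is shown that the gain stops at $p=3$ once this work is included. The main result reduces the problem of following a verifiable line of length $W$ to that of finding an $\epsilon$-critical point of an explicit, well-scaled quartic polynomial, with $\epsilon$ essentially $W^{-3/4}$. If such lines cannot be shortcut, which is the case when continuous verifiable delay functions exist, then no algorithm has running time $N^{O(1)}\epsilon^{-\alpha}$ with $\alpha<4/3$, where $N$ is the input length. The exponent $4/3$ is attained. It is also shown, without any hardness assumption, that one step of the unconstrained regularization method is computable in polynomial time for $p=3$ and is hard for the class UEOPL for every $p\ge4$.

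## 1 Introduction

Birgin, Gardenghi, Martínez, Santos and Toint [6] proved that the regularization algorithm AR$p$ finds an $\epsilon$-approximate first-order critical point in $O(\epsilon^{-(p+1)/p})$ evaluations of the objective and its first $p$ derivatives. Cartis, Gould and Toint [10] extended this bound to convex constraints and used it to treat general ones. As an evaluation bound it is optimal [9, 11], and its exponent tends to one as $p$ grows.

The closing discussion of [10] observes that these savings come from moving the difficulty into a subproblem, whose cost is left unexamined. The subproblem asks only for a decrease in the model and for approximate criticality, so one may hope that it is cheap. This is so for $p=2$ [23], and for convex problems when $p=3$ [21]. Iterative solvers exist for the nonconvex subproblem with $p=3$ [12], but we know of no published polynomial-time guarantee. For general $p$, sums-of-squares modifications of the model give polynomial work per iteration [1], but the nonconvex bound proved for them in [24] is $O(\epsilon^{-2})$. The question is thus whether the exponents $(p+1)/p$ can be realized in running time by any method.

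The known hardness results do not decide it. Testing whether a cubic has a critical point is NP-hard [2], but existence is not at issue here. Computing highly accurate critical points is hard for functions given by circuits [15, 19, 20] and for polynomials on a box [4, 16]. Under suitable assumptions, these results exclude running times polynomial in $\log(1/\epsilon)$, but they do not identify a power of $1/\epsilon$. More recently, Hamaguchi, Marumo and Takeda [18] proved that deterministic methods need $\Omega(\epsilon^{-2})$ projections onto an unknown convex set, however smooth the objective. Their argument hides information in the feasible set and uses a dimension polynomial in $1/\epsilon$.

The first purpose of this paper is to answer the question negatively for all $p\ge 4$, under a hardness assumption from cryptography. The obstruction is already present for unconstrained least-squares problems with quadratic residuals. The second purpose is to show that the case $p=3$ is tractable, so that the threshold and the exponent $4/3$ are both exact. Section 2 covers models of order four and higher, Section 3 covers models of order three, and the results are discussed in Section 4.

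## 2 Models of order four and higher

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$
started from $x_0=0$. We write $\|\cdot\|$ for the Euclidean norm and the tensor norms it induces. The criticality measure $\chi_f(x)$ of [10] is then $\|\nabla f(x)\|$, and we call $x$ *$\epsilon$-critical* if it is at most $\epsilon$. At an iterate $x$, AR$p$ forms the model
$$m(s)=T_p(x,s)+\frac{\sigma}{p+1}\|s\|^{p+1},$$
where $T_p$ is the Taylor polynomial of order $p$ and $\sigma>0$. For a parameter $\theta>0$, it then requires a step such that
$$m(s)<m(0)\quad\text{and}\quad\|\nabla m(s)\|\le\theta\|s\|^p.\tag{2.2}$$
We call such a step *admissible*.

Time is measured in bit operations, and $N$ denotes the length of the input. Our objectives belong to the following class.

> **AS.1** The function $f$ is a polynomial of fixed degree $D\ge2$, given by its rational coefficients. Their absolute values sum to at most one, and $f(x)>f(0)$ whenever $\|x\|\ge\frac12$.

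It follows that $f(0)-\inf f\le1$ and that $\|\nabla^qf\|\le D^q$ on the unit ball for every $q$. Thus no difficulty is hidden in the initial gap, the size of the level set or the Lipschitz constants on it.

We reduce from the following search problem.

> **Problem LINE.** We are given a positive integer $W$ in binary, Boolean circuits $\mathrm{Next}(i,s)$ and $\mathrm{Ver}(i,s)$, and a bit string $s_0$ with $\mathrm{Ver}(0,s_0)=1$. Here $0\le i\le W$, and $s$ and $\mathrm{Next}(i,s)$ have the length of $s_0$. Find one of the following:
>
> (a) $s$ with $\mathrm{Ver}(W,s)=1$;
>
> (b) $i<W$ and $s$ with $\mathrm{Ver}(i,s)=1$ and $\mathrm{Ver}(i+1,\mathrm{Next}(i,s))=0$;
>
> (c) $i$ and $s\ne s'$ with $\mathrm{Ver}(i,s)=\mathrm{Ver}(i,s')=1$.

This is a total version of the sink-of-verifiable-line problem [7, 13]. It is hard for the class UEOPL of [17], because it contains the UEOPL-complete problem UniqueForwardEOPL+1 of that paper: let $\mathrm{Ver}(i,s)$ test that $s$ is a vertex of potential $i$.

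Let $S$ be the length of the instance. Following the line from $s_0$ solves it in time $S^{O(1)}W$. Our hardness assumption is that the power of $W$ cannot be reduced.

> **AS.2** For no $\delta>0$ does a randomized algorithm solve LINE, with probability at least $2/3$, in time $S^{O(1)}W^{1-\delta}$.

AS.2 holds if continuous verifiable delay functions exist. For such a function, and $W$ any polynomial in the security parameter, the $W$-fold iterate cannot be computed much faster than by $W$ evaluations. Yet every iterate can be verified in time essentially independent of $W$. Take Next to be the function and Ver its verifier. An answer to LINE then contains either an accepted false iterate, which violates soundness, or the true $W$-th iterate. Producing the latter in time $S^{O(1)}W^{1-\delta}$ violates the delay property when $W$ is a large power of $S$. Ephraim, Freitag, Komargodski and Pass [14] construct such functions from the repeated-squaring assumption and the Fiat–Shamir assumption for constant-round proofs. We use AS.2 only in Theorem 2.5(i).

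In what follows, $B=2^\beta$ is a constant to be chosen at the end. We write $\mathrm{poly}(S)$ for a quantity bounded by a polynomial in $S$, which may depend on $B$. We first put LINE in a convenient form.

**Lemma 2.1.** *From an instance of LINE one can compute in polynomial time integers $J,\ell$ with $B^J\le W\,\mathrm{poly}(S)$, a formula $\mathrm{acc}$ on $\{0,1\}^\ell$ in conjunctive normal form, and a map $\mathrm{succ}:\{0,1\}^\ell\to\{0,1\}^\ell$ with components in disjunctive normal form, having the following properties. Call a string* accepted *if it satisfies* acc, *and call the integer formed by its first $J\beta$ bits its* index.

*(i) The string $\mathrm{succ}(0)$ is accepted and has index $0$. On accepted strings of index below $B^J-1$, $\mathrm{succ}$ increases the index by one.*

*(ii) An answer to LINE is computable in polynomial time from any* witness. *A witness is an accepted string of index $B^J-1$, an accepted string of smaller index whose successor is not accepted, or a pair of distinct accepted strings of equal index.*

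**Proof.** Let $W'$ be the least power of $B$ exceeding $W$. Extend the instance by setting $\mathrm{Ver}(i,s)=\mathrm{Ver}(W,s)$ and $\mathrm{Next}(i,s)=s$ for $i\ge W$. Let $C$ be a circuit that computes, from $(i,s)$, the string $s'=\mathrm{Next}(i,s)$ and all gate values of $\mathrm{Ver}(i+1,s')$. We may assume that all gates have fan-in at most two and that $C$ has $G-1$ gates in topological order, where $G\le\mathrm{poly}(S)$ is a power of $B$. Put $B^J=W'G$.

A string consists of an index $iG+g$ with $0\le g<G$, a marker bit, a state $s$, a list of gate values for Ver, and a tape of $G-1$ bits. It is accepted if the marker is 1, the list is the correct one for $\mathrm{Ver}(i,s)$ and has output 1, and the tape holds the first $g$ gate values of $C(i,s)$ followed by zeros. An accepted string is therefore determined by its index and by $s$.

If the marker is 0, succ returns the accepted string with index 0 and state $s_0$. Otherwise it increments the index modulo $B^J$. In addition, it evaluates gate $g+1$ of $C$ if $g<G-1$, while if $g=G-1$ it copies the new state and list from the tape and clears the tape.

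Each acceptance condition, and each new bit outside the index, involves only the $O(\log S)$ bits of $g$ and $O(1)$ other bits. It thus has normal forms of polynomial size. The bits of an incremented integer also have disjunctive normal forms of polynomial size. Property (i) is clear, and the three kinds of witness give answers (a), (b) and (c), respectively. $\square$

We next build a smooth function all of whose approximate critical points contain a witness. A *profile* is a compactly supported, piecewise polynomial $C^2$ function on $\mathbb R$ with rational data. Only finitely many fixed profiles are used. A *network* with input $y$ consists of gates arranged in a number of layers bounded by an absolute constant. Each gate applies a profile to an affine function of $y$ and of the outputs of earlier layers. The value of the network is an affine function of the gate outputs. Its *size* is a bound on the numbers of inputs and gates and on the numerators and denominators of its coefficients. Its gradient is bounded on the whole space by a polynomial in its size.

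Fix the following three functions.

- The even profile $v$ equals 1 on $[0,\frac13]$, vanishes on $[\frac23,\infty)$ and has $v'<0$ on $(\frac13,\frac23)$. Put $c_v=\max|v'|$.
- The profile $\tau$ satisfies $\tau(u)=u$ on $[-2,2]$, $|\tau|\le3$ and $|\tau'|\le1$.
- The function $\omega$ is a constant minus a profile. It equals $16\,\mathrm{dist}(u,\{0,1\})^2$ where this distance is at most $\frac14$, and is at least 1 elsewhere.

For arguments in $[0,1]$, define negation by $a\mapsto1-a$ and set
$$\mathrm{AND}(a_1,\dots,a_r)=v\Big(2\sum_i(1-a_i)\Big),\qquad \mathrm{OR}(a_1,\dots,a_r)=1-v\Big(2\sum_ia_i\Big).$$
These agree with the Boolean operations on bits and extend acc and succ to $[0,1]^\ell$. Observe that
$$\mathrm{AND}\text{ and its gradient vanish unless every argument exceeds }\tfrac23.\tag{2.3}$$
Squares and products of bounded quantities are also available in networks, through the profile $\tau^2$ and the identity $4ab=(a+b)^2-(a-b)^2$.

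The variables $y$ are divided into *registers* $(z_{jb},t_{jb})\in\mathbb R^\ell\times\mathbb R$, where $1\le j\le J$ is the *level* and $0\le b<B$. Level $j$ stores checkpoints spaced $B^{J-j}$ apart along the line, as in Bennett's pebbling scheme [5]. With $r(z)_i=v(1-z_i)$, define the *flag* and *output* of a register by
$$\zeta_{jb}=v(1-t_{jb}),\qquad o_{jb,i}=\mathrm{AND}\big(\zeta_{jb},r(z_{jb})_i\big).$$
The first register of level $j$ with flag 0 is identified by
$$\xi_{jb}=\mathrm{AND}(\zeta_{j0},\dots,\zeta_{j,b-1},1-\zeta_{jb}),\qquad d_j=\sum_b\xi_{jb}\,\mathrm{bin}(b),$$
where $\mathrm{bin}(b)\in\{0,1\}^\beta$ is the binary expansion of $b$. By (2.3), at any point and for each $j$, at most one $\xi_{jb}$ has a nonzero value or gradient. In particular $d_j\in[0,1]^\beta$. Register $(j,b)$ is meant to hold an accepted string of index
$$I_{jb}=(d_1,\dots,d_{j-1},\mathrm{bin}(b),1,\dots,1)\in[0,1]^{J\beta}.$$
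Its *validity* is $V_{jb}=v(D_{jb})$, where
$$D_{jb}=\sum_{i\le\ell}\omega(z_{jb,i})+\big[1-\mathrm{acc}(r(z_{jb}))\big]+\sum_{i\le J\beta}\big(r(z_{jb})_i-I_{jb,i}\big)^2 .$$

Each level also receives a *proposal* $\hat s_j\in[0,1]^\ell$. For $j<J$ we set $\hat s_j=o_{j+1,B-1}$. For the last level we set $\hat s_J=\mathrm{succ}(\bar s)$, where
$$\bar s_i=\mathop{\mathrm{OR}}_{1\le j\le J,\ 1\le b<B}\mathrm{AND}\big(\xi_{jb},\xi_{j+1,0},\dots,\xi_{J0},o_{j,b-1,i}\big).$$

Let $\Lambda$ be the least power of 16 such that
$$\Lambda\ge1+480\,c_v^3\,\beta B,\tag{2.4}$$
and put $E_j=\Lambda^{-j}$. For a small $\mu>0$, define
$$\Phi(y)=\sum_{j,b}E_j\Big[\tfrac12t_{jb}^2-\big(1+\tau(t_{jb})\big)V_{jb}+\mu\Big(\tfrac12\|z_{jb}\|^2-\sum_i\tau(z_{jb,i})\,\hat s_{j,i}\Big)\Big].\tag{2.5}$$
A register is thus drawn weakly towards the proposal and held strongly once it is valid. What determines the final exponent is that the ratio $\Lambda$ of successive weights exceeds the ratio $B$ of successive spacings only by a factor $O(\log B)$.

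**Lemma 2.2.** *One can choose $\mu$, with $1/\mu$ an integer at most $\mathrm{poly}(S)$, so that the following holds. Suppose that*
$$\|\nabla_{(z_{jb},t_{jb})}\Phi(y)\|\le\tfrac1{10}\mu E_j\quad\text{for all }j,b.\tag{2.6}$$
*Then a witness is found among the strings obtained by rounding the $z_{jb}$ to $\{0,1\}^\ell$, their successors and $\mathrm{succ}(0)$.*

**Proof.** We drop the subscripts $jb$ when discussing a single register. Let $R=(R^z,R^t)$ be the part of the gradient in (2.6) that comes from differentiating the proposals. Only $\hat s_{j-1}$ (if $j>1$) and $\hat s_J$ can depend on a register of level $j$. Hence
$$\|R\|\le\mu E_j\,\mathrm{poly}(S),\tag{2.7}$$
with a polynomial independent of $\mu$. The proposals depend on $z$ only through the output $o$, so (2.3) gives $R^z=0$ when $\zeta=0$.

*Step 1: $t$ is close to $V$.* The validity $V_{j'b'}$ depends on $t=t_{jb}$ only if $j'>j$, and then only through $d_j$. Since at most one $\xi_{jb''}$ has a nonzero gradient, each of the $\beta$ components of $d_j$ has derivative at most $2c_v^2$ in absolute value. Therefore $|\partial V_{j'b'}/\partial t|\le4\beta c_v^3$. By (2.4), the total contribution of these validities to $\partial\Phi/\partial t$ is at most
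$$16\,c_v^3\beta B\sum_{j'>j}E_{j'}\le\tfrac1{30}E_j.$$
For small enough $\mu$, the right-hand sides of (2.6) and (2.7) are also at most $E_j/30$. Thus $|t-\tau'(t)V|\le\frac1{10}$. This gives $|t|<2$, so that $\tau(t)=t$, $\tau'(t)=1$ and
$$|t-V|\le\tfrac1{10}.\tag{2.8}$$

*Step 2: all flags are bits.* We show by induction on $j$ that every register has either $V<\frac15$ and $\zeta=0$, or $V>\frac45$ and $\zeta=1$. By (2.8), it suffices to exclude $V\in[\frac15,\frac45]$.

The induction hypothesis makes $I_{jb}$ a bit string. Suppose that $V>0$, so that $D_{jb}<\frac23$. Then each component of $z$ is at distance less than $\frac14$ from that of a bit string $s$, and $r=s$ near $z$. The last two terms of $D_{jb}$ are nonnegative integers and so vanish. Hence
$$s\text{ is accepted and has index }I_{jb}.\tag{2.9}$$
Moreover $D_{jb}=16\|z-s\|^2$ locally as a function of $z$, and so
$$\nabla_z\Phi=32E_j(1+t)\,|v'(D_{jb})|\,(z-s)+\mu E_j(z-\hat s_j)+R^z,\tag{2.10}$$
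where $1+t\ge\frac9{10}$.

If $V\in[\frac15,\frac45]$, then $|v'(D_{jb})|$ is bounded below by a positive constant and $\|z-s\|\ge\frac17$. The first term of (2.10) then has norm at least a constant times $E_j$, while the other two have norm at most $\mu E_j\,\mathrm{poly}(S)$. For a suitable $\mu=1/\mathrm{poly}(S)$ this contradicts (2.6), which completes the induction.

By (2.9), the output of a register with flag 1 is the rounding of $z$, and is accepted with index $I_{jb}$.

*Step 3: if $\zeta_{jb}=0$ and $\hat s_j$ is an accepted string of index $I_{jb}$, then $\hat s_j$ and the rounding of $z_{jb}$ form a witness.* Here $R^z=0$ and $V<\frac15$. Note that $\|z-\hat s_j\|\le\frac1{10}$ is impossible, since it would give $D_{jb}<\frac13$ and $V=1$.

If $V=0$, then $\nabla_zV=0$ because $V$ is nonnegative. By (2.6), the vector with components $z_i-\tau'(z_i)\hat s_{j,i}$ then has norm at most $\frac1{10}$. Thus $|z_i|<2$, $\tau'(z_i)=1$ and $\|z-\hat s_j\|\le\frac1{10}$, which was excluded.

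Hence $V>0$, and (2.9) and (2.10) apply. If $s=\hat s_j$, then (2.10) equals $z-s$ times a scalar that is at least $\mu E_j$. Then (2.6) again gives $\|z-\hat s_j\|\le\frac1{10}$. So $s$ and $\hat s_j$ are distinct accepted strings of equal index.

*Step 4: conclusion.* Let $k\in\{0,\dots,J\}$ be maximal such that each of the levels $1,\dots,k$ has a register with flag 0. For $j\le k$, let $b_j$ be the first such register, so that $d_j=\mathrm{bin}(b_j)$.

If $k=0$, register $(1,B-1)$ has flag 1. It holds an accepted string of index $B^J-1$, which is a witness.

If $0<k<J$, register $(k+1,B-1)$ has flag 1. Then $\hat s_k$ is accepted with index $I_{k+1,B-1}=I_{k,b_k}$, and Step 3 applies to $(k,b_k)$.

Finally let $k=J$. If all $b_j$ vanish, then $\bar s=0$ and $\hat s_J=\mathrm{succ}(0)$, so Step 3 applies to $(J,0)$. Otherwise let $j$ be the last level with $b_j>0$. Then $\bar s$ is the output of register $(j,b_j-1)$, which has flag 1. It is accepted, and its index has base-$B$ digits
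$$(b_1,\dots,b_{j-1},b_j-1,B-1,\dots,B-1).$$
This index is one less than $I_{J,b_J}$. Either $\mathrm{succ}(\bar s)$ is not accepted and $\bar s$ is a witness, or Step 3 applies to $(J,b_J)$. $\square$

We now replace networks by quartic polynomials. Penalizing gate equations so that their multipliers carry out the chain rule is an idea used, for bound-constrained problems, in [16]. Without bounds, spurious critical points must be excluded on the whole space. We achieve this with a penalty that is strongly convex in its own variables for every value of its input.

**Lemma 2.3.** *Let $\varphi(y)$ be a network of size $M$, and let $1/\eta$ be a positive integer. In time polynomial in $M/\eta$ one can compute a number $\gamma\in(0,1]$ and a polynomial $q(y,w)$ such that:*

*(i) $q$ is a positive combination of squares of polynomials of degree at most two, and $q(y,w)\ge\gamma\sum_iw_i^4$;*

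*(ii) $1/\gamma$, the number of variables and the sum of the absolute values of the coefficients of $q$ are polynomially bounded in $M/\eta$;*

*(iii) for all $(y,w)$, if $\|\nabla_wq\|_\infty\le\gamma$, then $\|\nabla_yq-\nabla\varphi(y)\|_\infty\le\eta$.*

**Proof.** We first change all profiles into the function $\kappa(u)=1/(1+u^2)$. The kernel $\kappa(u/h)/(\pi h)$ has mass one, of which $O(\sqrt h)$ lies outside $[-\sqrt h,\sqrt h]$. A profile $\psi$ and its derivative are bounded and Lipschitz, so convolution with this kernel changes each by $O(\sqrt h)$, uniformly on $\mathbb R$. Replace the convolution by a Riemann sum of mesh $h^4$ and round its coefficients to within $h^6$. This causes a further uniform error $O(h)$ in value and derivative. Thus $\psi$ is within $O(\sqrt h)$, in the $C^1$ norm, of a rational combination of $O(h^{-4})$ functions $\kappa((u-u_i)/h)$.

Make this substitution in every gate. By induction over the layers, all outputs and their gradients change by at most $M^{O(1)}\sqrt h$. We may therefore suppose, at the price of an error $\eta/2$, that $\varphi$ uses only $\kappa$ and has size $M'$ polynomial in $M/\eta$.

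Write its gate outputs as $a_g=\kappa(u_g(y,a))$. Here $u_g$ is affine, involves only earlier layers, and has coefficients $A_{gg'}$ on $a_{g'}$ and $C_{gi}$ on $y_i$. Up to a constant, $\varphi=\sum_gc_ga_g$. The chain rule reads
$$\bar a_g=c_g+\sum_{g'}A_{g'g}\,\kappa'(u_{g'})\,\bar a_{g'},\qquad\frac{\partial\varphi}{\partial y_i}=\sum_gC_{gi}\,\kappa'(u_g)\,\bar a_g,\tag{2.11}$$
where the first equation defines the $\bar a_g$ backwards from the last layer. Let
$$\begin{aligned}\Gamma(u,w,w')&=(uw)^2+(w-1)^2+w'^2+(uw'-1)^2\\&=1+(1+u^2)\big[(w-\kappa(u))^2+(w'-u\kappa(u))^2\big].\end{aligned}$$
Introduce two variables $w_g,w_g'$ per gate, which together form the vector $w$ of the statement, and set
$$q=\sum_g\Big[c_gw_g+\gamma^{-1}\Gamma\big(u_g(y,w),w_g,w_g'\big)+\gamma(w_g^4+w_g'^4)\Big]+\text{constant}.$$
The constant is chosen to complete each $c_gw_g+\gamma^{-1}(w_g-1)^2$ to a square. This gives (i).

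Let $\lambda_g,\lambda_g'$ and $\nu_g$ be the derivatives of $\gamma^{-1}\Gamma$ at gate $g$ with respect to $w$, $w'$ and $u$. Writing $u=u_g(y,w)$, direct differentiation gives
$$w_g-\kappa(u)=\tfrac12\gamma\kappa(u)\lambda_g,\qquad w_g'-u\kappa(u)=\tfrac12\gamma\kappa(u)\lambda_g',\tag{2.12}$$
$$\nu_g=-\kappa'(u)\lambda_g+(u^2-1)\kappa(u)^2\lambda_g'+\tfrac12\gamma u\kappa(u)^2(\lambda_g^2+\lambda_g'^2).$$
Hence, for every real $u$,
$$|\nu_g+\kappa'(u)\lambda_g|\le|\lambda_g'|+\gamma(\lambda_g^2+\lambda_g'^2).\tag{2.13}$$
The hypothesis of (iii) states that
$$|\lambda_g'+4\gamma w_g'^3|\le\gamma,\qquad\Big|\lambda_g+4\gamma w_g^3+c_g+\sum_{g'}A_{g'g}\nu_{g'}\Big|\le\gamma.\tag{2.14}$$
If $|w_g|>1$, then $\lambda_g$ has the sign of $w_g$ by (2.12). The same holds for $w_g'$ and $\lambda_g'$. In all cases, therefore,
$$|\lambda_g'|\le5\gamma,\qquad|\lambda_g|\le5\gamma+\Big|c_g+\sum_{g'}A_{g'g}\nu_{g'}\Big|.$$
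Backward induction over the boundedly many layers, using (2.13), now bounds every $|\lambda_g|$ by a polynomial in $M'$ that is independent of $\gamma\le1$.

Call a quantity *small* if it is at most $\gamma$ times such a polynomial. By (2.12) and forward induction, $w_g-a_g$ and $u_g(y,w)-u_g(y,a)$ are small. Hence $\gamma w_g^3$ is small. By (2.13), (2.14) and the Lipschitz continuity of $\kappa'$, the numbers $-\lambda_g$ satisfy the recursion in (2.11) up to small errors. Backward induction then shows that $\lambda_g+\bar a_g$ and $\nu_g-\kappa'(u_g(y,a))\bar a_g$ are small.

Since $\partial q/\partial y_i=\sum_gC_{gi}\nu_g$, it follows that $\nabla_yq-\nabla\varphi$ is small. Taking $1/\gamma$ to be a large enough polynomial in $M'/\eta$ proves (ii) and (iii). $\square$

The two constructions combine to give our main result.

**Theorem 2.4.** *Fix $\delta>0$. From an instance of LINE one can compute, in time $\mathrm{poly}(S)$, a quartic $f$ satisfying AS.1 and a rational $\epsilon\in(0,1)$ with*
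$$\epsilon^{-4/3}\le\mathrm{poly}(S)\,W^{1+\delta},\tag{2.15}$$
*such that every $\epsilon$-critical point $x\in\mathbb R^n$ of $f$ yields an answer to the instance. The answer is obtained by comparing components of $x$ with thresholds of length $\mathrm{poly}(S)$ and then computing for time $\mathrm{poly}(S)$. Moreover, $f$ is a positive combination of squares of polynomials of degree at most two.*

**Proof.** By (2.4), we may choose $\beta$ so large that $\Lambda\le B^{1+\delta}$. Write (2.5) as
$$\Phi(y)=\sum_jE_j\Big[\tfrac12\|t_j\|^2+\tfrac\mu2\|z_j\|^2+\varphi_j(y)\Big],$$
where $t_j$ and $z_j$ collect the variables of level $j$. Each $\varphi_j$ is a network of size $\mathrm{poly}(S)$ whose inputs have level at most $j+1$.

Apply Lemma 2.3 to each $\varphi_j$, with $\eta$ to be chosen. This gives polynomials $q_j(y,w_j)$, and we assign level $j$ to the new variables $w_j$. For $\gamma_0>0$ no larger than any of the resulting values of $\gamma$, put
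$$P(y,w)=\sum_jE_j\Big[\tfrac12\|t_j\|^2+\tfrac\mu2\|z_j\|^2+\gamma_0\sum_{y_i\text{ of level }j}y_i^4+q_j(y,w_j)\Big].$$
Suppose that
$$\text{each partial derivative of }P\text{ in a variable of level }j\text{ is at most }\gamma_0E_j\text{ in absolute value.}\tag{2.16}$$
Then Lemma 2.3(iii) applies to every $q_j$. A variable $y_i$ of level $j$ occurs only in the brackets of index at least $j-1$, whose weights sum to at most $2\Lambda E_j$. Hence
$$\Big|\frac{\partial\Phi}{\partial y_i}+4\gamma_0E_jy_i^3\Big|\le(\gamma_0+2\Lambda\eta)E_j.$$
Now $E_j^{-1}\partial\Phi/\partial y_i$ differs from $y_i$ or $\mu y_i$ by at most $\mathrm{poly}(S)$, and $y_i^3$ has the sign of $y_i$. Thus $|y_i|\le Y$ for some $Y\le\mathrm{poly}(S)$ independent of $\eta,\gamma_0\le1$. Choose first $\eta$ and then $\gamma_0$, both inverse polynomial in $S$, so that
$$\sqrt{\ell+1}\,\big(\gamma_0+2\Lambda\eta+4\gamma_0Y^3\big)\le\mu/10.$$
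Then (2.16) implies (2.6), and Lemmas 2.2 and 2.1 provide an answer to LINE.

It remains to rescale. Let $\hat P(x)$ be obtained from $P$ by substituting $E_j^{-1/4}x_i$ for each variable of level $j$. These factors are rational because $\Lambda$ is a power of 16. A monomial in the $j$-th bracket has degree at most four and involves levels at most $j+1$. Including the weight $E_j$, its coefficient is therefore multiplied by at most
$$E_j\big(E_{j+1}^{-1/4}\big)^4=\Lambda.$$
So the absolute values of the coefficients of $\hat P$ sum to at most an integer $M_1\le\mathrm{poly}(S)$. Lemma 2.3(i) gives $\hat P(x)\ge\gamma_0\|x\|^4/n$, where $n\le\mathrm{poly}(S)$ is the number of variables. Furthermore, $\|\nabla\hat P(x)\|\le\gamma_0E_J^{3/4}$ implies (2.16), because $E_j^{1/4}E_J^{3/4}\le E_j$.

Take an integer $M_2\le\mathrm{poly}(S)$ with $\gamma_0(M_2/2)^4>nM_1$, and set
$$f(x)=\frac{\hat P(M_2x)}{M_1M_2^4},\qquad\epsilon=\frac{\gamma_0E_J^{3/4}}{M_1M_2^3}.$$
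Then AS.1 holds, and every $\epsilon$-critical point of $f$ corresponds to a point satisfying (2.16). Finally, $E_J^{-1}=\Lambda^J\le(B^J)^{1+\delta}$ gives (2.15). $\square$

We may now draw the consequences for high-order methods.

**Theorem 2.5.**

*(i) Suppose that AS.2 holds and let $0<\alpha<4/3$. Then no randomized algorithm finds, with probability at least $2/3$, an $\epsilon$-critical point of every quartic satisfying AS.1 in time $N^{O(1)}\epsilon^{-\alpha}$.*

*(ii) Fix $p\ge4$ and $\sigma,\theta>0$. Then LINE reduces in polynomial time to the computation of one admissible step, at a noncritical starting point, for a quartic satisfying AS.1. That computation is therefore UEOPL-hard.*

**Proof.** For (i), choose $\delta>0$ with $\frac34\alpha(1+\delta)<1$. Applied to the output of Theorem 2.4, such an algorithm would solve LINE in time $\mathrm{poly}(S)\,W^{\frac34\alpha(1+\delta)}$. This contradicts AS.2.

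For (ii), take $f$ and $\epsilon$ from Theorem 2.4 with $\delta=1$. If $\nabla f(0)=0$, the instance is already solved. Otherwise let $r$ be the largest power of two with $r\le\min[1,\epsilon/(\theta+\sigma)]$, and put $f_r(x)=r^4f(x/r)$. This quartic satisfies AS.1 and equals its Taylor polynomial of order $p$.

Let $s$ be admissible for $f_r$ at the origin. The first part of (2.2) gives $f_r(s)<f_r(0)$, and hence $\|s\|\le r$. The second gives
$$r^3\|\nabla f(s/r)\|=\|\nabla f_r(s)\|\le(\theta+\sigma)\|s\|^p\le(\theta+\sigma)r^4.$$
Thus $s/r$ is $\epsilon$-critical for $f$. $\square$

## 3 Models of order three

We now show that both parts of Theorem 2.5 are sharp. The ingredients are familiar: symmetric steps along negative curvature [8], steps along a large third derivative [3], and Newton-type iteration under a self-concordance inequality [22]. The point of the first lemma is that, when the first two fail to give a decrease, the inequality needed for the third holds. Put
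$$K=864\,n^2,\qquad R=\frac1{4K},\qquad\Delta=\frac{R^2}{24}.$$

**Lemma 3.1.** *Let $h$ be a rational polynomial of fixed degree with $\|\nabla^4h\|\le1$ on the unit ball. Let $g,H,T$ be its first three derivatives at $0$, and put $A=H+2I$. A polynomial-time procedure returns a point $u$ with $\|u\|\le1$ and one of the following two outcomes.*

*(D) $h(u)\le h(0)-\Delta$.*

*(C) $h(u)\le h(0)$ and $\|\nabla h(u)\|\le1$. In addition $A\succeq I$ and, with $\|d\|_A^2=d^TAd$,*
$$|g^Td|\le\|d\|_A\quad\text{and}\quad|T[d]^3|\le K\|d\|_A^3\quad\text{for all }d.\tag{3.1}$$

**Proof.** All linear algebra below is rational Gaussian elimination, and vectors are rescaled by powers of two.

If $H+I$ is not positive semidefinite, find $u$ with $u^THu<-\|u\|^2$ and $\frac12\le\|u\|\le1$. Then
$$\tfrac12[h(u)+h(-u)]-h(0)\le-\tfrac12\|u\|^2+\tfrac1{24}\|u\|^4\le-\tfrac1{10},$$
so one of $\pm u$ gives (D). Otherwise $A\succeq I$, and we compute an $A$-orthogonal basis $a_1,\dots,a_n$ with $\frac12\le\|a_i\|_A\le1$.

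Suppose that $|T[a_i,a_j,a_k]|>108$ for some $i,j,k$. By the identity
$$24\,T[a,b,c]=\sum_{e,e'=\pm1}ee'\,T[a+eb+e'c]^3,$$
one of the vectors $u=\frac13(a_i\pm a_j\pm a_k)$ has $|T[u]^3|>24$. It also satisfies $\|u\|\le\|u\|_A\le1$. The odd polynomial $o(t)=t\,g^Tu+\frac16t^3T[u]^3$ satisfies $o(1)-2o(\frac12)=\frac18T[u]^3$. Hence $o(t)\le-1$ for some $t\in\{\pm1,\pm\frac12\}$. For that $t$ we have $h(tu)-h(0)\le-1+\frac12+\frac1{24}$, which gives (D).

Otherwise, the coordinates of any $d$ in this basis have $\ell_1$-norm at most $2\sqrt n\|d\|_A$, so $T$ has norm at most $K$ with respect to $\|\cdot\|_A$. Let $\psi(u)=h(u)+\|u\|^2$. On the ellipsoid $\|u\|_A\le R$, the bilinear form $\nabla^2\psi(u)-A$ has norm at most
$$KR+\tfrac12R^2\le\tfrac13\tag{3.2}$$
with respect to $\|\cdot\|_A$.

If $\|A^{-1}g\|_A>R/2$, take a positive multiple $u$ of $-A^{-1}g$ with $R/4\le\|u\|_A\le R/2$. Then
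$$h(u)-h(0)\le\psi(u)-\psi(0)\le-\tfrac12R\|u\|_A+\tfrac23\|u\|_A^2\le-\Delta,$$
which is (D).

In the remaining case (3.1) holds. If $g=0$, return $u=0$. Otherwise, by (3.2), the map $u\mapsto u-A^{-1}\nabla\psi(u)$ is a $\frac13$-contraction of the ellipsoid into the set $\|u\|_A\le\frac56R$. Its fixed point $u_*$ minimizes the convex function $\psi$ on the ellipsoid. Hence
$$h(u_*)\le h(0)-\|u_*\|^2,\qquad\|\nabla h(u_*)\|=2\|u_*\|\le\tfrac12,\qquad\|u_*\|_A\ge\tfrac34\|A^{-1}g\|_A.$$
The last inequality bounds $\log(1/\|u_*\|)$ by a polynomial in the input length. So any approximation of $u_*$ to polynomially many bits satisfies (C). Polynomially many iterations of the contraction, each rounded to polynomially many bits, produce one. $\square$

Let $F$ be a polynomial with $\|\nabla^4F\|\le L$ on the ball of radius $r$ about $x$. To *probe $F$ at $x$ with radius $r$* is to apply Lemma 3.1 to $h(u)=F(x+ru)/(Lr^4)$ and return $x^+=x+ru$. Outcome (D) then gives $F(x^+)\le F(x)-\Delta Lr^4$. Outcome (C) gives $F(x^+)\le F(x)$ and $\|\nabla F(x^+)\|\le Lr^3$.

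We apply this to the model $m$ with $p=3$. Dividing $m$ and $\theta$ by $6\sigma$, we may assume that its quartic term is $\frac1{24}\|s\|^4$, so that $L=1$ everywhere. Since the other coefficients may be arbitrarily large, we need to know how much decrease can remain.

**Lemma 3.2.** *Suppose that the probes of $m$ at $s$ with radii $2^ir$, $i\ge0$, all have outcome (C). Then*
$$m(s+d)\ge m(s)-(64K)^4r^4\quad\text{whenever }\|d\|\le2r.$$

**Proof.** By scaling we may take $r=1$. Let $g,H,T$ be the derivatives of $m$ at $s$, and put $b=\|d\|_{H+2I}$. The fourth-order term in the expansion at $s$ is nonnegative, so (3.1) gives
$$m(s+d)-m(s)\ge-b+\tfrac12b^2-4-\tfrac16|T[d]^3|.\tag{3.3}$$
If $b\le64K$, the bound $|T[d]^3|\le Kb^3$ proves the claim.

Otherwise choose a power of two $\rho$ with $2Kb\le\rho^2<8Kb$. Then $\rho\ge1$ and $8\rho^2\le b^2$. Inequality (3.1) for the probe with radius $\rho$ yields
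$$|T[d]^3|\le K\rho^{-2}\|d\|_{H+2\rho^2I}^3\le K\rho^{-2}(b^2+8\rho^2)^{3/2}\le\sqrt2\,b^2.$$
The right-hand side of (3.3) is then nonnegative. $\square$

This leads to the following method.

> **Algorithm 3.1: computing an admissible step for $p=3$**
>
> A model $m$, normalized as above and with $\nabla m(0)\neq0$, is given. Let $a\le\frac14$ be the largest power of two with $(4a)^3\le\theta$. Find $s$ with $m(s)<m(0)$ by backtracking along $-\nabla m(0)$. Then repeat the following.
>
> 1. Let $\rho$ be the least power of two with $\rho\ge\|s\|$. Probe $m$ at $s$ with radius $a\rho$. If the outcome is (C), return $s^+$.
> 2. Otherwise find the largest power of two $\hat r\ge a\rho$ for which the probe at $s$ has outcome (D). Replace $s$ by the corresponding $s^+$, rounded so that $m$ decreases by at least $\frac12\Delta\hat r^4$.

**Theorem 3.3.**

*(i) For $p=3$ and any rational model with $\nabla m(0)\ne0$, Algorithm 3.1 computes an admissible step in time polynomial in $N$ and $\sigma/\theta$.*

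*(ii) Under AS.1, an $\epsilon$-critical point can be computed in time $N^{O(1)}\epsilon^{-4/3}$ for every rational $\epsilon\in(0,1]$.*

**Proof.** (i) At termination, $m(s^+)\le m(s)<m(0)$ and $\|s^+\|\ge\frac12\rho-a\rho\ge\frac14\rho$. Therefore
$$\|\nabla m(s^+)\|\le(a\rho)^3\le\theta\|s^+\|^3,$$
and (2.2) holds.

The initial backtracking takes polynomial time and gives a decrease of at least $2^{-\mathrm{poly}(N)}$. Since $m$ decreases thereafter, all iterates satisfy $2^{-\mathrm{poly}(N)}\le\|s\|\le2^{\mathrm{poly}(N)}$. Also $m(0)-\inf m\le2^{\mathrm{poly}(N)}$, so (D) cannot occur for radii above $2^{\mathrm{poly}(N)}$. Only polynomially many radii are thus relevant, and one grid of mesh $2^{-\mathrm{poly}(N)}$ suffices for all roundings. Each iteration therefore takes polynomial time.

Give a nonterminal iteration the label $r=\max[\rho,2\hat r]$. It starts in the ball $\|s\|\le r$, decreases $m$ by at least $\frac12\Delta(ar)^4$, and satisfies the hypothesis of Lemma 3.2. Apply that lemma at the first iteration with label $r$. On the whole ball, $m$ is at most $(64K)^4r^4$ below its value at that iterate. All later iterations with this label also start in the ball, so the label is used at most
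$$1+\frac{2(64K)^4}{\Delta a^4}$$
times. There are polynomially many labels, and $a^{-3}=O(1+\sigma/\theta)$. This proves (i).

(ii) Take $L=D^4$ and let $r$ be the largest power of two with $Lr^3\le\epsilon$. Then $r\le\frac12$. Starting from $0$, probe $f$ with radius $r$ and move to $x^+$, until (C) occurs. After each move, round to a fixed grid of mesh inverse polynomial in $n/\epsilon$, fine enough to retain half the guaranteed decrease.

By AS.1 the iterates have norm less than $\frac12$, so all probes stay in the unit ball. Since $f(0)-\inf f\le1$, outcome (D) occurs at most $2/(\Delta Lr^4)=O(n^4\epsilon^{-4/3})$ times. Outcome (C) delivers an $\epsilon$-critical point. $\square$

## 4 Discussion

Theorems 2.5 and 3.3 show that, under AS.2, the best exponent of $1/\epsilon$ in the running time is exactly $4/3$ for polynomials satisfying AS.1 of degree at most $D$, for every $D\ge4$. The lower bound applies to all algorithms and accepts any approximate critical point, including saddle points. In particular, no modification of the model or of the step conditions can combine polynomial work per iteration with the iteration bound $O(\epsilon^{-(p+1)/p})$ when $p\ge4$.

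The scaling in Theorem 2.4 explains the exponent. A quartic with bounded coefficients can carry out a general computation in variables of size $r$, with each step changing its value by about $r^4$ along slopes of about $r^3$. A unit decrease then pays for about $r^{-4}=\epsilon^{-4/3}$ steps. Bounding the derivatives of order five and higher does not prevent this, because they vanish. The same $r=\epsilon^{1/3}$ is the radius on which a cubic model predicts the gradient to accuracy $\epsilon$, which is why $p=3$ is the threshold.

The lower bound carries over to both settings of [10]. Suppose first that the convex feasible set contains the unit ball, as $[-1,1]^n$ does. With the Euclidean norm, $\chi_f(x)\ge\frac12\|\nabla f(x)\|$ whenever $f(x)\le f(0)$. Theorem 2.5(i) thus applies to every method that returns a point of the initial level set.

For general constraints, note that binary expansion writes each positive rational as a short sum of rational squares. Our quartics therefore satisfy $f+\frac12=\frac12\|c\|^2$ for an explicit quadratic map $c$ with $\|c\|\ge1$. The feasibility phase of [10] must then return a point with $\|c(x)\|\le\|c(0)\|\le2$ and $\|\nabla f(x)\|\le\epsilon_{\rm D}\|c(x)\|$, where $\epsilon_{\rm D}$ is the dual tolerance. So the barrier $\epsilon_{\rm D}^{-4/3}$ is already present for quadratic equality constraints.

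The results have limitations. Theorem 2.5(i) is conditional, and an unconditional proof would imply $\mathrm P\ne\mathrm{NP}$. It concerns algorithms whose cost is polynomial in the dimension, and says nothing about fixed $n$. The evaluation bounds of [6, 10] also remain the relevant measure when evaluations dominate the cost. Finally, Section 3 is confined to the unconstrained case, and its polynomial factors are large. Whether a practical solver such as those of [12] can be given the guarantee of Theorem 3.3(i) remains to be seen.

## References

[1] A. A. Ahmadi, A. Chaudhry and J. Zhang. Higher-order Newton methods with polynomial work per iteration. *Adv. Math.* 452, 2024.

[2] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Adv. Math.* 397, 2022.

[3] A. Anandkumar and R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*, 2016.

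[4] Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.

[5] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.

[6] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.

[7] N. Bitansky, O. Paneth and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. *FOCS*, 2015.

[8] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[9] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

[10] C. Cartis, N. I. M. Gould and Ph. L. Toint. Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure $\chi$. arXiv:1705.04895, 2017.

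[11] C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. *SIAM J. Optim.* 30, 2020.

[12] C. Cartis and W. Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. arXiv:2308.15336, 2023.

[13] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen and G. N. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. *STOC*, 2019.

[14] N. Ephraim, C. Freitag, I. Komargodski and R. Pass. Continuous verifiable delay functions. *EUROCRYPT*, 2020.

[15] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *J. ACM* 70, 2022.

[16] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024; arXiv:2311.13738.

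[17] J. Fearnley, S. Gordon, R. Mehta and R. Savani. Unique end of potential line. *J. Comput. System Sci.* 114, 2020.

[18] H. Hamaguchi, N. Marumo and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

[19] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[20] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM J. Comput.* 49, 2020.

[21] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.

[22] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[23] Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 2006.

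[24] W. Zhu and C. Cartis. Global convergence of high-order regularization methods with sums-of-squares Taylor models. arXiv:2404.03035, 2024.
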